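\documentclass[12pt]{article}
\usepackage{amssymb,amsfonts,amsthm,amsmath}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ff}{\mathsf{f}}
\newcommand{\hh}{\mathsf{h}}
\newcommand{\tX}{\widetilde X}
\newcommand{\tY}{\widetilde Y}

\begin{document}

\title{\bf Causal and Invertible Count Series\\ from General Renewal Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the linear structure of count series obtained by superposing stationary
renewal processes, without assuming a rational lifetime generating function and with any
finite number of renewal types. The assumptions are finite mean lifetimes, a nonlattice
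condition and nondegeneracy. The series is then always causal, and its Wold decomposition
is given by the ladder heights of a reversible random walk. Its autoregressive expansion
converges in mean square if and only if this walk is irreducible or has infinite variance
on every communicating class, and then it also converges almost surely. The series is ARMA
of finite order exactly when the generating function is rational. For one type we show that
the moving average coefficients are absolutely summable exactly when the lifetime has
finite variance, and that no weaker moment condition guarantees absolutely summable
autoregressive coefficients.
\end{abstract}

\noindent MSC primary 62M10, secondary 60K05, 60K15, 60G25

\section{Introduction}

Counting how many of several independent renewal processes renew at each time gives an
integer-valued time series that can have negative correlations or long memory. The
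construction goes back to Blight (1989) and was developed by Cui and Lund (2009). Jia et
al.\ (2021) used superposition to obtain a range of marginals, multinomial among them,
and Zamparo (2021) studied which autocovariances a renewal sequence of zeros and ones can
have. Linear forecasting needs more than the autocovariance. One has to find the
innovations of the series and to know whether a convergent filter recovers them from
the observations.

The closest earlier result is the main theorem of Koshkin and Cui (2011). It states that a
nonlattice lifetime $L$ with a rational probability generating function produces a causal
and invertible autoregressive moving average (ARMA) series. The proof sorts the zeros of
a polynomial, so it is confined to lifetimes with geometrically decaying tails and does not
reach the long memory series. For general stationary processes, sufficient conditions for
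mean square convergence of the autoregressive expansion are given by Wiener and Masani
(1958) and Bloomfield (1985). We know of no necessary and sufficient condition in the
literature on renewal series.

The purpose of this paper is to remove the rationality assumption and give such a
condition, see Theorem~\ref{T:main}. Let $L$ be any nonconstant nonlattice lifetime with
finite mean, and let $\eta$ be the first strict ascending ladder height of the random walk
with step $L-L'$, where $L'$ is an independent copy of $L$. We show that the centered series
$\tY_t$ and its innovations $Z_t$ satisfy
\begin{equation}\label{e:tails}
\sum_{n\ge0}\PP(L>n)\,\tY_{t-n}=\sum_{n\ge0}\PP(\eta>n)\,Z_{t-n}.
\end{equation}
The series is invertible if and only if the values of $L-L'$ generate $\Z$ or $L$ has
infinite variance. Theorem~\ref{T:main} proves the corresponding statements for
nondegenerate Markov renewal processes with finitely many types, which generate multinomial
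series. It also shows that rationality is necessary for a finite order ARMA equation.

Our proof identifies the variance of a linear functional of the series with the Dirichlet
energy of a reversible walk. Several of its tools are classical. The walk is the
multiplicative reversiblization of Fill (1991), applied in space and time. Its ladder
heights give a Wiener--Hopf factorization (Feller, 1971, Ch.~XII and XVIII; Asmussen, 2003,
Ch.~XI), and the link between symmetric walks and Toeplitz forms appears in Spitzer and
Stone (1960). We also use the Dirichlet principle (Lyons and Peres, 2016, Ch.~2) and
martingales built from successive lifetimes, as in Daley and Miyazawa (2017). What is new
here is the resulting formula for the innovations, the invertibility criterion, and the
optimality of the second moment condition in Theorem~\ref{T:sum}.

Section~\ref{s2} sets up the count processes and the walk. Section~\ref{s3} fixes the ARMA
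terminology and states Theorem~\ref{T:main}, which is proved in Section~\ref{s4}.
Section~\ref{s5} treats binomial series, where we recover the theorem of Koshkin and Cui
and study summability of the coefficients. Section~\ref{s6} concludes.

\section{Renewal count processes}\label{s2}

Renewals occur at integer times and have types $1,\dots,m$. Whatever happened earlier, a
renewal of type $i$ is followed, $n\ge1$ time units later, by a renewal of type $j$ with
probability $f_n(i,j)$. Let $F(z)=\sum_{n\ge1}f_nz^n$, an $m\times m$ matrix. For $m=1$ this
is an ordinary renewal process with $\PP(L=n)=f_n$. A distribution on the positive integers
is called \emph{nonlattice} if its support has greatest common divisor $1$. Our first
assumption is the following.

\medskip
\noindent{\bf (A)} $F(1)$ is an irreducible stochastic matrix, $\sum_n nf_n$ is finite, and
the time between consecutive renewals of any given type is nonlattice.
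\medskip

We use the stationary version of the process on $\Z$, see Asmussen (2003, Ch.~VII). A
\emph{site} is a pair $x=(i,t)$ of a type and a time $t=t(x)$. Let $X_x=1$ if there is a
renewal at $x$ and $X_x=0$ otherwise. If $X_x=1$, the site of the next renewal is denoted
by $x^+$. Its distribution is $\ff(x,\cdot)$, where $\ff((i,s),(j,t))=f_{t-s}(i,j)$ for
$t>s$ and is zero otherwise. The mean $\nu_x=\nu_i=\E X_x$ is positive, and
$\sum_x\nu_x\ff(x,y)=\nu_y$. For $m=1$ it equals $1/\mu$, where $\mu=\E L$.

Let $X_t$ be the row vector $(X_{(1,t)},\dots,X_{(m,t)})$, and let $Y_t$ be the sum of $M$
independent copies of $X_t$. Its marginal distribution is binomial for $m=1$ and multinomial
in general. A tilde denotes centering, as in $\tY_t=Y_t-\E Y_t$. If
$(I-F(z))^{-1}=\sum_{n\ge0}u_nz^n$, then the autocovariance
$\Gamma(n)=\E\,\tY_t^{\top}\tY_{t+n}$ has entries
\begin{equation}\label{e:cov}
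\Gamma(n)_{ij}=M\nu_i\,\bigl(u_n(i,j)-\nu_j\bigr),\qquad n\ge0.
\end{equation}
By the renewal theorem $u_n(i,j)\to\nu_j$, so $\Gamma(n)\to0$.

Now define symmetric weights on pairs of sites by
\[
c(y,y')=\sum_x\nu_x\,\ff(x,y)\,\ff(x,y'),\qquad\text{so that}\quad\sum_{y'}c(y,y')=\nu_y .
\]
The \emph{resampling walk} is the reversible Markov chain that moves from $y$ to $y'$ with
probability $c(y,y')/\nu_y$. In one step it goes back to the preceding renewal and draws the
next renewal afresh. For $m=1$ it is the random walk with step $L-L'$. By (A) the time
displacement in one step has a finite absolute mean. We call the communicating classes of
the walk simply \emph{classes}. A class $\C$ has \emph{finite variance} if
$\sum_{y'}c(y,y')(t(y')-t(y))^2<\infty$ for all $y\in\C$, and \emph{infinite variance}
otherwise. Our second assumption is nondegeneracy.

\medskip
\noindent{\bf (B)} Every class is infinite.
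\medskip

For $m=1$ this says that $L$ is not constant. Time shifts map classes to classes, and an
infinite class contains two sites of the same type. Hence each class is invariant under a
smallest positive time shift $d$, its \emph{period}, and its sites of any one type form an
arithmetic progression with difference $d$.

The type of the walk is a finite reversible chain, so it returns to its initial value
infinitely often. The time coordinates at these returns form a random walk on $\Z$, which is
symmetric by reversibility and nondegenerate by (B). So the time coordinate is almost surely
unbounded above. The successive sites at which it sets a strict record form the \emph{ladder
process}. Let $\hh(x,y)$ be the probability that $y$ is the first site later than $x$ visited
by the walk started at $x$. Put
\[
h_n(i,j)=\hh((i,0),(j,n)),\quad H(z)=\sum_{n\ge1}h_nz^n,\quad
(I-H(z))^{-1}=\sum_{n\ge0}v_nz^n .
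\]
The matrix $H(1)$ is stochastic. For $y=(j,t)$ let $g_y(i,s)=v_{t-s}(i,j)$, with $v_n=0$ for
$n<0$. Thus $g_y(x)$ is the probability that the walk started at $x$ is at $y$ when its time
coordinate is first at least $t(y)$.

\section{ARMA processes}\label{s3}

Let $\M_t$ be the closed linear span in $L^2$ of the coordinates of $\tY_s$, $s\le t$. The
\emph{innovation} $Z_t$ is $\tY_t$ minus its coordinatewise projection on $\M_{t-1}$. We call
the series \emph{causal} if the first of the expansions
\[
\tY_t=\sum_{n\ge0}Z_{t-n}\psi_n,\qquad Z_t=\sum_{n\ge0}\tY_{t-n}\pi_n
\]
holds in mean square for some matrices $\psi_n$, and \emph{invertible} if the second does for
some matrices $\pi_n$. Brockwell and Davis (1991) also require absolutely summable
coefficients, and we take up that requirement in Section~\ref{s5}.

The series is \emph{ARMA of finite order} if $\tY_t\,\phi(B)=\varepsilon_t\,\theta(B)$, where
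$B$ is the backward shift, $\varepsilon_t$ is a white noise, and $\phi,\theta$ are matrix
polynomials with $\phi(0)=\theta(0)=I$. If neither $\det\phi$ nor $\det\theta$ vanishes in
$|z|\le1$, then $\varepsilon_t=Z_t$ and both expansions hold with geometrically decaying
coefficients. The autocovariance generating function is $G(z)=\sum_{n\in\Z}\Gamma(n)z^n$. If
this sum does not converge absolutely, $G$ means the integrable function on $|z|=1$ with
these Fourier coefficients.

For $|z|<1$ define
\begin{align*}
\Psi(z)&=\sum_{n\ge0}\psi_nz^n=(I-H(z))(I-F(z))^{-1},\\
\Pi(z)&=\sum_{n\ge0}\pi_nz^n=(I-F(z))(I-H(z))^{-1}.
\end{align*}
Let $N(i,j)$ be the probability that the walk started at $(i,0)$ is at $(j,0)$ after the first
step that ends at a nonnegative time, and put $K=\mathrm{diag}(\nu_1,\dots,\nu_m)(I-N)$. Our
main result is the following.

\begin{theorem}\label{T:main}
Assume {\rm(A)} and {\rm(B)}.
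\begin{enumerate}
\item[\rm(a)] The series $Y_t$ is causal with coefficients $\psi_n$. Its innovations have the
positive definite covariance matrix $MK$ and satisfy
\begin{equation}\label{e:arma}
\tY_t-\sum_{n\ge1}\tY_{t-n}f_n=Z_t-\sum_{n\ge1}Z_{t-n}h_n .
\end{equation}
Moreover $G(z)=M\,\Psi(z)^*K\,\Psi(z)$ almost everywhere on $|z|=1$.
\item[\rm(b)] The series is invertible if and only if the resampling walk is irreducible or
all its classes have infinite variance. In that case $\sum_n\tY_{t-n}\pi_n$ converges to $Z_t$
both in mean square and almost surely.
\item[\rm(c)] The series is ARMA of finite order if and only if $F$ is rational. In that case
$H$ is rational, and one can take $\det\phi\ne0$ in $|z|\le1$ and $\det\theta\ne0$ in $|z|<1$.
One can have both determinants nonzero in $|z|\le1$ if and only if the resampling walk is
irreducible.
\end{enumerate}
\end{theorem}

\noindent The conditions in (b) are usually easy to check. For example, the walk is
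irreducible if there are $i$ and $n$ with $f_n(i,j)f_{n+1}(i,j)>0$ for all $j$. In an
alternating renewal process, with two types that follow each other in turn, the walk never
changes type. Under (A) and (B) the bivariate series is then invertible exactly when
\emph{both} lifetimes have infinite variance.

\section{ARMA factorization}\label{s4}

This section proves Theorem~\ref{T:main}. The series $M^{-1/2}\tY_t$ and $\tX_t$ have the same
autocovariance, so statements about mean square convergence pass from one to the other. Almost
sure convergence passes from $X_t$ to $Y_t$ by adding $M$ convergent series. We therefore take
$M=1$, and write $Z_y$ for the $j$th coordinate of $Z_t$ when $y=(j,t)$.

For a bounded function $g$ on sites let $\ff g(x)=\sum_y\ff(x,y)g(y)$, and define its
\emph{energy} by
\[
\En(g)=\frac12\sum_{y,y'}c(y,y')\,\bigl(g(y)-g(y')\bigr)^2 .
\]
Let $\mathcal D$ be the space of bounded functions of finite energy that vanish at all
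sufficiently late sites. It contains the indicators $\one_x$ of single sites, and the bilinear
form associated with $\En$ satisfies
\begin{equation}\label{e:lap}
\En(\one_x,g)=\sum_{x'}c(x,x')\,\bigl(g(x)-g(x')\bigr).
\end{equation}
By Fatou's lemma, a sequence that is Cauchy in energy and converges pointwise converges in
energy to its pointwise limit. The first lemma turns energies into variances.

\begin{lemma}\label{L:iso}
There is a linear map $W$ from $\mathcal D$ to the centered square integrable random variables
with $\E W(g)^2=\En(g)$. If $g\in\mathcal D$ has a limit as $t(x)\to-\infty$, then
\begin{equation}\label{e:W}
W(g)=\lim_{n\to\infty}\sum_{t(x)\ge-n}\tX_x\,(g-\ff g)(x)
\end{equation}
in mean square and almost surely.
\end{lemma}

\begin{proof}
Put $D_s=\sum_{t(x)=s}X_x\,(g(x^+)-\ff g(x))$. At most one term is nonzero, and $D_s=0$ for
large $s$. Let $\mathcal F_s$ be generated by the renewals up to and including the first one
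after time $s$. Then $D_s$ is $\mathcal F_s$-measurable. For $t(x)=s$ the variable $X_x$ is
$\mathcal F_{s-1}$-measurable, and on $\{X_x=1\}$ the conditional law of $x^+$ given
$\mathcal F_{s-1}$ is $\ff(x,\cdot)$. So the $D_s$ are martingale differences, and
\[
\sum_s\E D_s^2=\sum_x\frac{\nu_x}2\sum_{y,y'}\ff(x,y)\ff(x,y')\bigl(g(y)-g(y')\bigr)^2=\En(g).
\]
Hence $T_n=\sum_{s\ge-n}D_s$ has a mean square limit $W(g)$ with $\E W(g)^2=\En(g)$. For
$l\le r\le n$, the increment $T_r-T_l$ is a difference of two partial sums of the martingale
differences $D_{-n},D_{-n+1},\dots,D_{-l-1}$. Doob's inequality gives
\[
\E\max_{l\le r\le n}(T_r-T_l)^2\le16\sum_{s<-l}\E D_s^2 .
\]
Letting $n\to\infty$ and then $l\to\infty$ shows that $T_n$ also converges almost surely.

Let $\xi_n$ be the first renewal at a time $\ge-n$. The sum of $X_x(g(x)-g(x^+))$ over
$t(x)\ge-n$ telescopes to $g(\xi_n)$. Therefore
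$\sum_{t(x)\ge-n}X_x(g-\ff g)(x)=T_n+g(\xi_n)$, and subtracting expectations gives
\[
\sum_{t(x)\ge-n}\tX_x\,(g-\ff g)(x)=T_n+g(\xi_n)-\E g(\xi_n).
\]
Almost surely $t(\xi_n)\to-\infty$. If $g$ has a limit there, then $g(\xi_n)-\E g(\xi_n)\to0$
almost surely and boundedly, which proves \eqref{e:W}.
\end{proof}

Let $W_t$ be the row vector with coordinates $W(\one_{(j,t)})$. By \eqref{e:W},
\begin{equation}\label{e:Wt}
W_t=\tX_t-\sum_{n\ge1}\tX_{t-n}f_n=\tX_t\,(I-F(B)).
\end{equation}
Lemma~\ref{L:iso} does not use (B), and it explains that assumption. A finite class $\C$ would
give $W(\one_\C)=0$, so that some linear combination of the counts could be predicted without
error. Next we check that the filter in \eqref{e:Wt} loses no information, although $I-F(1)$ is
singular.

\begin{lemma}\label{L:span}
The space $\M_t$ is the closed linear span of the variables $W(\one_y)$ with $t(y)\le t$.
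\end{lemma}

\begin{proof}
By \eqref{e:Wt} this span is contained in $\M_t$. Conversely, for $s\le t$ it contains the
coordinates of
\[
\sum_{l=0}^{r-1}W_sF(B)^l=\tX_s-\tX_sF(B)^r .
\]
The coefficients of $F(z)^r$ are nonnegative, vanish in degrees below $r$, and add up to a
stochastic matrix. Since $\Gamma(n)\to0$, we have $\tX_{s-n}\to0$ weakly in $L^2$ as
$n\to\infty$. Hence $\tX_sF(B)^r\to0$ weakly as $r\to\infty$. A closed subspace is weakly
closed, so the span contains the coordinates of $\tX_s$.
\end{proof}

Projecting on the past now amounts to minimizing energy, and the minimizer is a hitting
probability.

\begin{lemma}\label{L:innov}
For every site $y$ we have $g_y\in\mathcal D$ and $Z_y=W(g_y)$. The covariance matrix of $Z_t$
is $K$, and it is positive definite.
\end{lemma}

\begin{proof}
We may take $t(y)=0$. Let $A_n$ be the finite set of sites with $-n\le t(x)<0$. Let $g^n(x)$
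be the probability that $y$ is the first site outside $A_n$ occupied by the walk started at
$x$. Then $g^n=\one_y$ outside $A_n$. By the Markov property and \eqref{e:lap},
$\En(\one_x,g^n)=0$ for $x\in A_n$. So $W(g^n)$ is $W(\one_y)$ minus its projection on the span
of $W(\one_x)$, $x\in A_n$. By Lemma~\ref{L:span}, $W(g^n)$ converges in mean square to
$W(\one_y)$ minus its projection on $\M_{-1}$. This limit is $Z_y$, because
$W(\one_y)-\tX_y\in\M_{-1}$. In particular $g^n$ is Cauchy in energy. Since $g^n\to g_y$
pointwise, we get $g_y\in\mathcal D$ and $Z_y=W(g_y)$.

For $y=(i,0)$ and $y'=(j,0)$, orthogonality of $Z_{y'}$ to $\M_{-1}$ and \eqref{e:lap} give
\[
\E Z_yZ_{y'}=\E W(\one_y)Z_{y'}=\En(\one_y,g_{y'})=\nu_i\,(I-N)(i,j)=K(i,j).
\]
Suppose that $\sum_jb_jZ_{(j,0)}=0$. Then $\sum_jb_jg_{(j,0)}$ has zero energy, so it is
constant on each class. It vanishes at positive times, which every class reaches, so it is
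zero. Its value at $(j,0)$ is $b_j$, hence all $b_j=0$.
\end{proof}

In view of \eqref{e:W}, invertibility depends on the behavior of $g_y$ in the remote past.

\begin{lemma}\label{L:limit}
Let $y$ belong to the class $\C$. Then $g_y=0$ outside $\C$, and $g_y(x)$ has a limit $a_y$ as
$t(x)\to-\infty$ with $x\in\C$. The class has finite variance if and only if $a_y>0$ for some
$y\in\C$.
\end{lemma}

\begin{proof}
Shifting $y$ and $\C$ together, we may take $y=(j,0)$. Let $d$ be the period of $\C$, and write
$x-n$ for the site $x$ moved $n$ time units into the past. The walk stays in its class, so
$g_y=0$ outside $\C$. If $c(x,x')>0$, all pairs $(x-n,x'-n)$ have the same positive weight in
the convergent sum $\En(g_y)$. Therefore
\begin{equation}\label{e:flat}
g_y(x-n)-g_y(x'-n)\to0\qquad(n\to\infty).
\end{equation}
Adding along a path extends this to all $x,x'\in\C$.

The numbers $r_n=g_y(y-nd)=v_{nd}(j,j)$ form the renewal sequence of the returns of the ladder
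process to type $j$. Measure the length of a return by the increase of the time coordinate. By
the renewal theorem (Feller, 1968, Ch.~XIII), $r_n\to0$ unless a return is certain and has
finite mean length. In that case $r_n$ has a positive limit along the multiples of some
integer and vanishes elsewhere. This integer is $1$, since $r_n-r_{n+1}\to0$ by
\eqref{e:flat}. So $r_n$ always has a limit $a_y$. By \eqref{e:flat}, $g_y(x-nd)\to a_y$ for
every $x\in\C$. As $\C$ is a finite union of progressions with difference $d$, the first
assertion follows.

For $t(x),t(x')\le0$ let $R(x,x')$ be the expected number of visits to $x'$ that the walk
started at $x$ makes before reaching positive times. Reversibility gives
$\nu_yR(y,x)=\nu_xR(x,y)$. Also
\begin{equation}\label{e:green}
g_y(x)\le R(x,y)\le R(y,y)<\infty,
\end{equation}
where finiteness holds because the walk can reach positive times before returning to $y$. Let
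$\ell_j=\sum_{x'}\hh(y,x')\,t(x')$ be the mean ladder step from type $j$. Decomposing according
to the last site before positive times, we find
\begin{equation}\label{e:mean}
\nu_j\ell_j=\sum_{x\in\C,\ t(x)\le0}R(x,y)\,b(x),\qquad
b(x)=\sum_{t(x')>0}c(x,x')\,t(x')<\infty .
\end{equation}
Consider $\sum b(x)$ over the same sites. A forward step of length $l$ from a given type of
$\C$ contributes its weight times $\sum(l+t(x))_+$, the sum being over the sites of $\C$ of
that type with $t(x)\le0$. This last sum is $l^2/(2d)+O(l)$. Every backward step is the reverse
of a forward step of the same weight. Hence $\sum b(x)<\infty$ if and only if $\C$ has finite
variance.

If $\C$ has finite variance, \eqref{e:green} and \eqref{e:mean} show that $\ell_j<\infty$ for
every type $j$ occurring in $\C$. These types form a closed set for the stochastic matrix
$H(1)$, so one of them is recurrent. Its returns have finite mean length, and $a_y>0$ for the
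sites $y\in\C$ of that type. Conversely, let $a_y>0$. Then $\ell_j$ is finite, being at most
the mean length of a return. Moreover $R(x,y)\ge g_y(x)\ge a_y/2$ for all but finitely many $x$
in \eqref{e:mean}. So $\sum b(x)<\infty$.
\end{proof}

\noindent With these four lemmas we can prove the main result.

\begin{proof}[Proof of {\rm\bf Theorem~\ref{T:main}}]
(a) The identity $(\sum v_nz^n)(I-H(z))=I$ says that
\[
\one_y=g_y-\sum_x\hh(x,y)\,g_x
\]
pointwise. Here $\sum_x\hh(x,y)\le m$, and $\En(g_x)$ depends only on the type of $x$. So the
series also converges in energy. Applying $W$ and Lemma~\ref{L:innov} gives
$W_t=Z_t-\sum_nZ_{t-n}h_n$, which is \eqref{e:arma}. By Lemma~\ref{L:span}, $\M_t$ is then
spanned by the coordinates of $Z_s$, $s\le t$. Thus $\tX_t$ has a causal expansion, whose
coefficients are unique and square summable because $K$ is positive definite. Substituting it
in \eqref{e:arma} shows that its generating function, multiplied on the right by $I-F$, equals
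$I-H$. So this function is $\Psi$, and the formula for $G$ follows.

(b) For $x=(i,t-n)$ and $y=(j,t)$ the definition of $\Pi$ gives
\[
\pi_n(i,j)=(g_y-\ff g_y)(x).
\]
Suppose that the walk is irreducible or that all classes have infinite variance. By
Lemma~\ref{L:limit} each $g_y$ has a limit as $t(x)\to-\infty$ over all sites. By
Lemmas~\ref{L:iso} and~\ref{L:innov}, $\sum_n\tX_{t-n}\pi_n$ converges to $Z_t$ in mean square
and almost surely.

Conversely, suppose that $Z_t=\sum_n\tX_{t-n}\pi_n'$ in mean square. Comparing the coefficients
of each $Z_{t-l}$ gives $\Psi(z)\sum\pi_n'z^n=I$ as formal series, so $\pi_n'=\pi_n$. The terms
of the expansion tend to zero in mean square and $\Gamma(0)\ge K$, so $\pi_n\to0$. Assume that
some class $\C$, of period $d$, has finite variance, and choose $y\in\C$ with $a_y>0$. For every
site $x$ we have $g_y(x-nd)\to a_y\one_\C(x)$. By dominated convergence
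\[
0=\lim_{n\to\infty}(g_y-\ff g_y)(x-nd)=a_y\,(\one_\C-\ff\one_\C)(x).
\]
Thus a renewal in $\C$ is followed only by renewals in $\C$. Since $u_n(i,j)\to\nu_j>0$, the
class contains all sufficiently late sites. Being periodic, it contains all sites, and the walk
is irreducible.

(c) Suppose that $\tX_t\phi(B)=\varepsilon_t\theta(B)$. Multiplying by the adjugate of $\phi$
shows that $\det\phi(B)$ applied to $\tX_t$ is a finite moving average of white noise. Its
covariances vanish at large lags, so $\Gamma(n)$ eventually satisfies a nontrivial linear
recurrence with constant scalar coefficients. Hence $\sum_{n\ge0}\Gamma(n)z^n$ is rational, and
by \eqref{e:cov} so is $F$.

Now let $F$ be rational. Recall that a rational function whose Taylor coefficients tend to zero
has no poles in $|z|\le1$. Applied to $F$, this shows that $f_n$ decays geometrically, so all
classes have finite variance. Applied to $\sum_{n\ge0}\Gamma(n)z^n$, it shows that $G$ is
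rational. We use two standard facts (Rozanov, 1967; Hannan and Deistler, 1988, Ch.~1 and~2).
First, a stationary series whose spectral density is rational and almost everywhere nonsingular
has a rational Wold transfer function. Second, a rational matrix can be written as
$\theta\phi^{-1}$ with right coprime polynomial matrices, and its poles are then exactly the
zeros of $\det\phi$.

So $\Psi$ and $H=I-\Psi(I-F)$ are rational. Write $\Psi=\theta\phi^{-1}$ in coprime form with
$\phi(0)=\theta(0)=I$. Then $\tX_t\phi(B)=Z_t\theta(B)$, and $\det\phi\ne0$ in $|z|\le1$
because $\psi_n\to0$. The zeros of $\det\theta$ are the poles of $\Pi=\phi\theta^{-1}$, so none
lies in $|z|<1$. If the walk is irreducible, then $\pi_n\to0$ by the proof of (b), and none lies
on $|z|=1$ either. Conversely, an ARMA equation with both determinants nonzero in $|z|\le1$
makes the series invertible. All classes have finite variance, so the walk is irreducible by (b).
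\end{proof}

\section{Binomial ARMA$(\infty,\infty)$ time series}\label{s5}

Throughout this section $m=1$, and $L$ is nonconstant and nonlattice with mean $\mu<\infty$ and
variance $\sigma_L^2\le\infty$. The resampling walk has step $\Delta=L-L'$. Let $d$ be the
greatest common divisor of the values of $\Delta$, so that the classes are the cosets of $d\Z$.
The function $H$ is the generating function of the ladder height $\eta$, and $k=\mu K>0$ is the
probability that the first weak ascending ladder height is positive. Put
\[
\Phi(z)=\frac{1-F(z)}{1-z}=\sum_{n\ge0}\PP(L>n)z^n,\qquad
\Theta(z)=\frac{1-H(z)}{1-z}=\sum_{n\ge0}\PP(\eta>n)z^n .
\]
Since $L$ is nonlattice and $\Phi(1)=\mu$, the function $\Phi$ has no zeros in $|z|\le1$.

\begin{theorem}\label{T:bin}
Equation \eqref{e:tails} holds in mean square, and
\[
G=\frac{kM}{\mu}\,\frac{|\Theta|^2}{|\Phi|^2},\qquad k\,(\E\eta)^2=\sigma_L^2 .
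\]
The series is invertible if and only if $d=1$ or $\sigma_L^2=\infty$. If $F=P/Q$ is rational,
in lowest terms with $Q(0)=1$, then $\phi=Q\Phi$ and $\theta=Q\Theta$ are polynomials without
common zeros, and $k=\sigma_L^2Q^2(1)/\theta^2(1)$. In $|z|\le1$ the polynomial $\phi$ has no
zeros, and the zeros of $\theta$ are the $d$th roots of unity other than $1$.
\end{theorem}

\begin{proof}
We have $\Psi=\Theta/\Phi$, so Theorem~\ref{T:main} gives \eqref{e:tails}, the formula for $G$
and the invertibility criterion. The coefficients of $\Theta=\Psi\Phi$ are square summable. For
$M=1$ the covariances of $W_t$ are $\mu^{-1}(\one_{\{n=0\}}-\PP(\Delta=n))$ by \eqref{e:lap}.
Computing them also from \eqref{e:arma} gives the Wiener--Hopf identity
\begin{equation}\label{e:WH}
k\,|1-H(z)|^2=1-|F(z)|^2=\tfrac12\,\E|1-z^\Delta|^2,\qquad|z|=1 .
\end{equation}
Dividing by $|1-z|^2$ and comparing Fourier coefficients, we get
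\begin{equation}\label{e:coef}
k\sum_{j\ge0}\PP(\eta>j)\,\PP(\eta>j+|n|)=\tfrac12\,\E(|\Delta|-|n|)_+,\qquad n\in\Z .
\end{equation}
Summing over $n$ yields $k(\E\eta)^2=\frac12\E\Delta^2=\sigma_L^2$. If this is finite, then
$\Theta$ is continuous in $|z|\le1$ and $\Theta(1)=\E\eta$. Since $|H|<1$ in the open disk,
\eqref{e:WH} shows that the zeros of $\Theta$ in the closed disk are then the $d$th roots of
unity other than $1$.

Let $F=P/Q$. Then $\sigma_L^2<\infty$ and $Q\ne0$ in $|z|\le1$, and $\phi=(Q-P)/(1-z)$ is a
polynomial. By Theorem~\ref{T:main}(c) the function $\theta$ is rational, and \eqref{e:WH} gives
\begin{equation}\label{e:poly}
k\,\theta(z)\theta(1/z)=\frac{Q(z)Q(1/z)-P(z)P(1/z)}{(1-z)(1-1/z)} .
\end{equation}
We know that $\theta$ has no poles in $|z|\le1$. For $1<|z|<\infty$ the right side is finite and
$\theta(1/z)\ne0$, so there are no poles there either. Hence $\theta$ is a polynomial, and
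$\theta(1)=Q(1)\E\eta$ gives the formula for $k$. Common zeros are excluded as in Koshkin and
Cui (2011). If $\phi(a)=0$, then $|a|>1$ and $P(a)=Q(a)\ne0$. The numerator in \eqref{e:poly}
equals $Q(a)(Q(1/a)-P(1/a))\ne0$ at $a$, so $\theta(a)\ne0$.
\end{proof}

For rational $F$ and $d=1$ this is the theorem of Koshkin and Cui, with the moving average
polynomial identified as $Q\Theta$. The condition $d=1$ is stronger than their stated
definition of nonlattice, which agrees with ours. It is needed both for their step
$|F(z)|<1$ on $|z|=1$, $z\ne1$, and for invertibility. Indeed, if $\PP(L=1)=\PP(L=3)=\frac12$,
then $\eta\equiv2$ and
\[
\tY_t+\tfrac12\tY_{t-1}+\tfrac12\tY_{t-2}=Z_t+Z_{t-1},
\]
which is not invertible. On the other hand, a nonlattice lifetime with odd values, finite mean
and infinite variance gives an invertible series, although $G(-1)=0$ here as well.

We turn to absolute summability. For $\alpha\ge0$ let $\mathcal A_\alpha$ be the algebra of
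power series $\sum a_nz^n$ with $\sum(1+n)^\alpha|a_n|<\infty$. We use the weighted Wiener
lemma: an element of $\mathcal A_\alpha$ without zeros in $|z|\le1$ has its reciprocal in
$\mathcal A_\alpha$ (Gelfand et al., 1964). The relation between the moments of $\eta$ and
$\Delta$ in the next proof is known, see Doney (1980), and we include the short argument
available in the symmetric case.

\begin{theorem}\label{T:sum}
Let $\alpha\ge0$.
\begin{enumerate}
\item[\rm(a)] $\Psi\in\mathcal A_\alpha$ if and only if $\E L^{2+\alpha}<\infty$.
\item[\rm(b)] If $d=1$ and $\E L^{2+\alpha}<\infty$, then $\Pi\in\mathcal A_\alpha$. The
converse holds for $\alpha\ge\frac12$ and fails for every $\alpha<\frac12$.
\item[\rm(c)] Let $\kappa(n)\ge0$ satisfy $\liminf_{n\to\infty}\kappa(n)/n^2=0$. Then there is
a lifetime with $f_1f_2>0$, finite mean and $\E\kappa(L)<\infty$ for which
$\sum|\pi_n|=\infty$.
\end{enumerate}
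In particular, both expansions have absolutely summable coefficients if and only if $d=1$ and
$\sigma_L^2<\infty$.
\end{theorem}

\begin{proof}
(a) For $n\ge0$, equation \eqref{e:coef} gives
\[
k\,\PP(\eta>n)\le\tfrac12\,\E(|\Delta|-n)_+\le k\,\E\eta\;\PP(\eta>n).
\]
Hence $\Theta\in\mathcal A_\alpha$ if and only if $\E|\Delta|^{2+\alpha}<\infty$, that is,
$\E L^{2+\alpha}<\infty$. Under this condition $\Phi\in\mathcal A_\alpha$ too, so
$\Psi=\Theta/\Phi\in\mathcal A_\alpha$. Conversely, let $\Psi\in\mathcal A_\alpha$. Since
$\Gamma(n)=MK\sum_j\psi_j\psi_{j+n}$, the series $\sum_{n\ge0}\Gamma(n)z^n$ lies in
$\mathcal A_\alpha$. By \eqref{e:cov},
\[
\frac1{\Phi(z)}=\frac1\mu+\frac\mu M(1-z)\sum_{n\ge0}\Gamma(n)z^n .
\]
This element of $\mathcal A_\alpha$ has no zeros in $|z|\le1$, because $\Phi$ is bounded. So
$\Phi$ and $\Theta=\Psi\Phi$ lie in $\mathcal A_\alpha$.

(b) If $d=1$ and $\E L^{2+\alpha}<\infty$, then $\Theta\in\mathcal A_\alpha$ has no zeros in
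$|z|\le1$, so $\Pi=\Phi/\Theta\in\mathcal A_\alpha$. Conversely, let $\Pi\in\mathcal A_\alpha$
with $\alpha\ge\frac12$. Then $\Pi$ is H\"older continuous of order $\frac12$ on the circle. A
zero $z_0$ there would give $|\Psi(z)|^2\ge\mathrm{const}/|z-z_0|$, which contradicts
$\sum\psi_n^2<\infty$. There are no zeros in the open disk either, so
$\Psi\in\mathcal A_\alpha$ and $\E L^{2+\alpha}<\infty$. The series is invertible, so $d=1$ by
Theorem~\ref{T:bin}.

For $\alpha<\frac12$ choose $\beta\in(\alpha,\frac12)$. The autocorrelations $\rho_n$ of
fractionally integrated noise of order $\beta$ satisfy
$\rho_{n+1}/\rho_n=(n+\beta)/(n+1-\beta)$, so they are log-convex. Hence so is
$u_n=(1+\rho_n)/2$. By Kaluza's theorem, a positive log-convex sequence with $u_0=1$ and limit
$\frac12$ is the renewal sequence of a lifetime with mean $2$ (see Zamparo, 2021, Theorem~3.2).
The resulting series has autocorrelations $\rho_n$, so $\Pi=(1-z)^\beta\in\mathcal A_\alpha$.
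But $\Psi=(1-z)^{-\beta}\notin\mathcal A_0$, so $\sigma_L^2=\infty$ by (a).

(c) Adding $n$ to $\kappa(n)$, we may assume that $\kappa(n)\ge n$. Let $\mathcal P$ be the set
of lifetime distributions $f$ with $\sum\kappa(n)f_n<\infty$ and $f_1f_2>0$, with the metric
$\sum\kappa(n)|f_n-f_n'|$. It is an open subset of a complete metric space, and finitely
supported distributions are dense in it. For $f\in\mathcal P$ and $\lambda\notin2\pi\Z$ put
\[
w_f(\lambda)=\frac{|1-e^{i\lambda}|^2}{1-|F(e^{i\lambda})|^2}
=\frac1{k\,|\Theta(e^{i\lambda})|^2},
\]
and let $\|w_f\|$ be the sum of the absolute values of its Fourier coefficients. By
\eqref{e:WH}, $w_f\le1/(f_1f_2)$. By dominated convergence each Fourier coefficient is
continuous in $f$, so $\|w_f\|$ is lower semicontinuous.

Suppose that $\Pi\in\mathcal A_0$ for all $f\in\mathcal P$. Then
$1/\Theta=\Pi/\Phi\in\mathcal A_0$, so $\|w_f\|$ is finite everywhere. By Baire's theorem it is
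bounded by a constant $C$ in a neighborhood of some finitely supported $f\in\mathcal P$. Let $L$
have this distribution, with variance $\sigma^2>0$. We perturb it by one distant atom. Let
$r\to\infty$ along integers with $\kappa(r)/r^2\to0$, and put
\[
\delta=\Bigl(\frac{\kappa(r)}{r^2}\Bigr)^{1/4},\qquad
\epsilon=\Bigl(\frac{2\pi\sigma}{r\delta}\Bigr)^2,\qquad
f^{r}=(1-\epsilon)f+\epsilon\one_r .
\]
Then $\delta\to0$, $r\delta\to\infty$ and $\epsilon\kappa(r)=4\pi^2\sigma^2\delta^2\to0$. So
$f^r\to f$ in $\mathcal P$, and $\|w_{f^r}\|\le C$ for large $r$.

Fix $(j,l)\in\Z^2\setminus\{0\}$ and let $\lambda=(2\pi j+\delta l)/r$, which lies outside
$2\pi\Z$ for large $r$. Then $r^2|1-e^{i\lambda}|^2\to4\pi^2j^2$. The generating function $F_r$
of $f^r$ satisfies
\[
1-|F_r(e^{i\lambda})|^2=(1-\epsilon)^2\,\E(1-\cos\lambda\Delta)
+2\epsilon(1-\epsilon)\,\E\bigl(1-\cos\lambda(r-L)\bigr).
\]
After multiplication by $r^2$ the first term tends to $4\pi^2\sigma^2j^2$. Since $L$ is bounded,
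$\lambda(r-L)=2\pi j+\delta l+o(\delta)$, so the second tends to $4\pi^2\sigma^2l^2$. Thus
\begin{equation}\label{e:riesz}
w_{f^r}\Bigl(\frac{2\pi j+\delta l}{r}\Bigr)\longrightarrow
\frac1{\sigma^2}\,\frac{j^2}{j^2+l^2}.
\end{equation}
Define a signed measure on $(\mathbb R/2\pi\Z)^2$ by placing the $n$th Fourier coefficient of
$w_{f^r}$ at the point $(2\pi n/r,\delta n/r)$, for every $n$. Its total variation is at most
$C$, and its Fourier transform at $(j,l)$ is the left side of \eqref{e:riesz}. A weak$^*$ limit
point of these measures is a finite measure $\omega$ whose transform equals the right side for
all $(j,l)\ne0$.

Wiener's averaging argument shows that no such measure exists. By dominated convergence, the
averages of the transform of $\omega$ over any sequence of $n\times n$ squares in $\Z^2$ tend to
$\omega(\{0\})$ as $n\to\infty$. The squares $[n^2,n^2+n)\times[0,n)$ give the limit
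$\sigma^{-2}$, whereas their reflections in the diagonal give $0$. This contradiction proves (c).

The final assertion follows from (a) and (b) with $\alpha=0$ and from Theorem~\ref{T:bin}.
\end{proof}

\noindent The lifetimes in (c) have $d=1$. So their autoregressive expansions converge almost
surely and in mean square, even though the coefficients are not absolutely summable.

\section{Conclusions}\label{s6}

For nonlattice, nondegenerate renewal processes with finitely many types and finite mean
lifetimes, the innovations of the count series are described by the ladder heights of the
resampling walk. Its classes and their variances decide invertibility, and rationality of the
generating function decides whether the ARMA equation has finite order. Our summability results
are for one type only. They also leave open a description of the individual lifetimes of
infinite variance for which $\sum|\pi_n|<\infty$, since by Theorem~\ref{T:sum} both behaviors
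occur. It would be useful to estimate $h_n$ from data, which would give forecasts that do not
require choosing ARMA orders.

\end{document}
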